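# Over-Parameterization Is the Computational Threshold of Low-Tubal-Rank Tensor Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local guarantees for low-tubal-rank tensor estimation allow any restricted condition number $L/\mu$ of the loss, but they assume a starting point close to the target. We determine, up to an absolute constant, when such a point can be computed. Let $r_\star$ be the tubal-rank of the target and $r$ the search rank. If $r\ge10(L/\mu)r_\star$, a shrinkage iteration converges linearly from every start, at a rate independent of the dimensions and of the condition number of the target. If $r\le c(L/\mu)r_\star$, no polynomial-time algorithm does appreciably better than the zero estimate, unless NP = RP. The lower bound holds for noiseless linear measurements of a perfectly conditioned target, even of tubal-rank one. In particular, tensor recovery is NP-hard under a restricted isometry constant bounded away from one.

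**Index Terms.** Low-tubal-rank tensor estimation, over-parameterization, restricted isometry, initialization, NP-hardness.

## I. Introduction

Under the t-product [2], a third-order tensor is a family of matrices, one for each Fourier frequency. Its tubal-rank is the largest rank in this family. Many estimation tasks take the form

$$\text{minimize } f(\mathcal X)\quad\text{subject to}\quad \operatorname{rank}_t(\mathcal X)\le r,\tag{1}$$

where $f$ is minimized at a target $\mathcal X_\star$ of tubal-rank $r_\star\le r$. The basic example is tensor recovery, with $f(\mathcal X)=\frac12\|\mathfrak M(\mathcal X)-y\|_2^2$ and $y=\mathfrak M(\mathcal X_\star)$.

Factorized gradient methods for (1) [3], [4] are sensitive to the condition number $\kappa$ of $\mathcal X_\star$ or to the choice $r>r_\star$. Liu, Han, Tang, Fan and Wang [1] proposed alternating preconditioned gradient descent (APGD) to remove both difficulties. Their theorem covers every loss that is $L$-smooth and $\mu$-strongly convex on tensors of tubal-rank $2r$, for any $L/\mu$ and any $r\ge r_\star$. It requires a starting point with

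$$\|\mathcal X_0-\mathcal X_\star\|_F\le\frac{\sigma_{\min}(\mathcal X_\star)}{\sqrt{(1+4\kappa L/\mu)n_3}}.\tag{2}$$

For tensor recovery they construct such a point when $L/\mu$ is close to one. Their experiments suggest that the start does not matter, and they leave random initialization open.

The geometric assumption already makes $\mathcal X_\star$ the only solution of (1), so the remaining question is computational: **for which values of $L/\mu$ and $r/r_\star$ can the target be found in polynomial time when no starting point is given?**

We show that the boundary is $r/r_\star\asymp L/\mu$. Above it, Algorithm 1 recovers the target. Below it, even weak recovery is NP-hard.

> **Algorithm 1** (gradient descent with slice-wise shrinkage)
>
> **Input:** search rank $r$, step size $\eta$, any $\mathcal X_0$ of tubal-rank at most $r$.
>
> **For** $j=0,1,\dots$, set $\mathcal X_{j+1}=\operatorname{Shrink}_r(\mathcal X_j-\eta\nabla f(\mathcal X_j))$.
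>
> Here $\operatorname{Shrink}_r$ replaces each Fourier slice $\sum_l\sigma_lu_lv_l^H$ by $\sum_{l\le r}(\sigma_l-\sigma_{r+1})u_lv_l^H$. Missing singular values count as zero.

### A. Our contributions

- We prove that noiseless tensor recovery is NP-hard when the restricted isometry property holds at order $kr_\star$ with $L/\mu=O(k)$, for every fixed $k\ge2$ (Theorem 2). This is the main result. It applies to all algorithms, whatever rank they use internally.
- We give a matching global guarantee for general losses under the geometric assumptions of [1] (Theorem 1).
- We deduce that condition (2) is easy to meet above the threshold and NP-hard to meet below it (Section IV).

| Result | Setting | Condition | Conclusion |
|---|---|---|---|
| Nuclear norm [5] | recovery | $\delta=O(1/n_3)$ at fixed order | global recovery |
| APGD [1] | general loss | any $L/\mu$, and (2) | local linear rate |
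| Theorem 1 | general loss | $r/r_\star\ge10L/\mu$ | global linear rate |
| Theorem 2 | noiseless recovery | $r/r_\star\le cL/\mu$ | NP-hard |

### B. Related work

**Global guarantees.** For matrices, Cai and Zhang [7] found the sharp isometry threshold of nuclear norm minimization, and R. Y. Zhang [8] extended it to the matrix LASSO. Sharp landscape thresholds appear in [9], and tubal landscapes are studied in [6]. The counterexamples in this line of work defeat particular methods.

For sparse vectors and low-rank matrices, Axiotis and Sviridenko [10] showed that an overhead of $O(L/\mu)$ suffices. Soft thresholding at an order statistic is also a known device [11]. Theorem 1 adapts these ideas to a separate rank budget in every slice.

**Computational lower bounds.** Sparse regression is hard in several ill-conditioned regimes [12], [13]. The closest result is that of Lin, Mirrokni and Woodruff [14]. Under a Small-Set Expansion Hypothesis, they rule out a sparsity overhead of $(L/\mu)^{1-\gamma}$ for approximate sparse least squares. In the tubal model we obtain the exponent one, assume only NP ≠ RP, and promise an exact solution. Hardness with a uniqueness promise or a rank gap is also known for discrete problems [15], [16]. Those statements do not provide a Euclidean restricted isometry.

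**Techniques.** Our encoding is the usual low-degree construction of probabilistically checkable proofs (PCPs), with local decoding as in [17], [18]. Unique proofs are studied in [19]. Turning consistency tests into a real subspace, and separating large coordinates from small ones, follows [20], [21]. Bassirian et al. [22] use a separability constraint to enforce one label per test, which is related to our port slices. The new step is the embedding in Section III-D, which keeps every vector of the subspace far from low tubal-rank, at the optimal order.

## II. Notations and preliminaries

For $\mathcal Z\in\mathbb R^{n_1\times n_2\times n_3}$, let $\bar Z^{(i)}$, $i\in\mathbb Z_{n_3}$, be the frontal slices of its discrete Fourier transform along the third mode. A family of slices comes from a real tensor exactly when $\bar Z^{(-i)}$ is the complex conjugate of $\bar Z^{(i)}$. We have

$$\langle\mathcal Y,\mathcal Z\rangle=\frac1{n_3}\sum_i\operatorname{Re}\langle\bar Y^{(i)},\bar Z^{(i)}\rangle,\qquad\operatorname{rank}_t(\mathcal Z)=\max_i\operatorname{rank}\bar Z^{(i)}.$$

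The quantities $\sigma_{\min}$ and $\kappa$ refer to the nonzero singular values of all slices together.

For a matrix $Z$, let $\operatorname{tail}_k(Z)$ be its Frobenius distance to the matrices of rank at most $k$. Vector norms are Euclidean. Averages $\mathbb E$ are uniform, and $\operatorname{rms}(F)=(\mathbb E F^2)^{1/2}$.

**Definition 1 (T-RIP).** A linear map $\mathfrak M$ has the tensor restricted isometry property of order $s$, with constants $0<\mu\le L$, if

$$\mu\|\mathcal Z\|_F^2\le\|\mathfrak M(\mathcal Z)\|_2^2\le L\|\mathcal Z\|_F^2\quad\text{whenever }\operatorname{rank}_t(\mathcal Z)\le s.$$

After rescaling, the constants are $1\pm\delta$ with $\delta=(L-\mu)/(L+\mu)$.

In hardness statements, $y$ is rational and $\mathfrak M$ is given as a rational matrix acting on the real and imaginary parts of the Fourier slices. NP-hardness is meant under randomized reductions.

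## III. Main results

### A. Problem formulation and assumptions

We keep the geometric assumptions of [1] and drop condition (2).

**Assumption 1.** The loss $f$ is differentiable, $\nabla f(\mathcal X_\star)=0$, and $\operatorname{rank}_t(\mathcal X_\star)=r_\star\le r$. For some $0<\mu\le L$ and all $\mathcal X,\mathcal Y$ of tubal-rank at most $2r$,

$$\frac\mu2\|\mathcal Y-\mathcal X\|_F^2\le f(\mathcal Y)-f(\mathcal X)-\langle\nabla f(\mathcal X),\mathcal Y-\mathcal X\rangle\le\frac L2\|\mathcal Y-\mathcal X\|_F^2.$$

For tensor recovery, T-RIP of order $4r$ implies Assumption 1 with the same constants.

### B. Main theorems

**Theorem 1.** Let Assumption 1 hold with $r\ge10(L/\mu)r_\star$. Then Algorithm 1 with $\eta=1/(2L)$ satisfies

$$\|\mathcal X_j-\mathcal X_\star\|_F^2\le\Big(1+\frac{\mu}{4L}\Big)^{-j}\|\mathcal X_0-\mathcal X_\star\|_F^2.$$

**Theorem 2.** Fix integers $k\ge2$ and $r_\star\ge1$. Consider the instances $(\mathfrak M,y)$ such that:

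1. $\mathfrak M$ has T-RIP of order $kr_\star$ with $L/\mu\le6000k$.
2. $y=\mathfrak M(\mathcal X_\star)$, where every Fourier slice of $\mathcal X_\star$ has exactly $r_\star$ nonzero singular values, all equal to one.

Suppose that on every such instance a randomized polynomial-time algorithm returns, with probability at least $2/3$, a tensor $\widehat{\mathcal X}$ of any rank with

$$\|\widehat{\mathcal X}-\mathcal X_\star\|_F^2\le\Big(1-\frac1{4k}\Big)\|\mathcal X_\star\|_F^2.\tag{3}$$

Then NP = RP.

Taking $k=\lceil4r/r_\star\rceil\le5r/r_\star$ gives the threshold.

**Corollary 1.** Fix $r\ge r_\star\ge1$ and $K\ge1$, and consider the losses that satisfy Assumption 1 with $L/\mu\le K$.

- If $r/r_\star\ge10K$, then Algorithm 1, started at zero, reaches relative error $\epsilon$ in $O(K\log(1/\epsilon))$ iterations.
- If $r/r_\star\le K/30000$, then reaching relative error $0.96$ is NP-hard, already for least-squares losses.

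**Remark 1 (Source of the hardness).** The hard instances have no noise, have $\kappa=1$, and have the same known rank in every slice. The target is stably determined by the data. The obstruction is that the curvature bounds are promised only up to a small multiple of $r_\star$.

**Remark 2 (Computational complexity).** One iteration costs a gradient and a rank-$(r+1)$ truncated t-SVD. The one-step bound holds from every tensor of tubal-rank at most $r$, so inexact steps of that rank only add their own errors.

**Remark 3 (Scope).** Theorem 2 is a worst-case statement and does not conflict with the Gaussian experiments in [1]. All three dimensions grow in the reduction. The constants have not been optimized.

### C. Why a direct reduction fails

A constraint satisfaction problem is easily written as a linear system whose unknowns are indicator vectors of labels. Putting each vector on the diagonal of a slice gives a solution of tubal-rank one. But T-RIP requires that every element of the kernel be far from low tubal-rank, however small it is and however few slices it occupies. There are three obstacles.

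First, two valid proofs of the same statement differ by a kernel element of tubal-rank two. We therefore need unique proofs, together with a soundness statement about whole labels.

Second, many tiny coordinates can add up to a large marginal. They can repair a violated equation at almost no Euclidean cost. Our hashed slices charge a fraction of order $1/k$ for such a repair, and this is the source of the linear trade-off.

Third, PCP soundness leaves a few exceptional tests, and a kernel element could be concentrated there. We exclude this by a mixing argument.

### D. Proof outline

**The upper bound.** Let $\mathcal X^+=\operatorname{Shrink}_r(\mathcal Z)$, $\mathcal D=\mathcal Z-\mathcal X^+$ and $\mathcal E^+=\mathcal X^+-\mathcal X_\star$. Let $\mathcal D_r$ have slices $\sigma_{r+1}\sum_{l\le r}u_lv_l^H$. We choose the SVDs conjugate-symmetrically, so all these tensors are real.

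**Lemma 1.** We have $\langle\mathcal D,\mathcal D_r\rangle=\|\mathcal D_r\|_F^2$ and $-\langle\mathcal D,\mathcal E^+\rangle\le\sqrt{r_\star/r}\,\|\mathcal D_r\|_F\|\mathcal E^+\|_F$.

*Proof.* Work in one slice and put $\sigma=\sigma_{r+1}$. The identity follows from the SVD. Also $\|D\|\le\sigma$, $\langle D,X^+\rangle=\sigma\|X^+\|_*$ and $\|D_r\|_F=\sqrt r\,\sigma$. Hence

$$-\operatorname{Re}\langle D,E^+\rangle\le\sigma(\|X_\star\|_*-\|X^+\|_*)\le\sigma\sqrt{r_\star}\,\|E^+\|_F.$$

The last step uses the subgradient $U_\star V_\star^H$ of the nuclear norm at $X_\star$. Sum over the slices and apply Cauchy–Schwarz. ∎

*Proof of Theorem 1.* Let $\mathcal X$ be the current iterate, $\mathcal G=\nabla f(\mathcal X)$, $\mathcal E=\mathcal X-\mathcal X_\star$ and $\mathcal V=\mathcal X-\mathcal X^+$. Then $\eta\mathcal G=\mathcal V-\mathcal D$. Write $e,v,d$ for the norms of $\mathcal E^+,\mathcal V,\mathcal D_r$.

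The tensor $\mathcal W=\mathcal X_\star-\frac25\mathcal D_r$ has tubal-rank at most $2r$. Assumption 1 gives

$$f(\mathcal X_\star)+\tfrac\mu2e^2\le f(\mathcal X^+)\le f(\mathcal X)-\langle\mathcal G,\mathcal V\rangle+\tfrac L2v^2,$$

$$f(\mathcal X)+\langle\mathcal G,\mathcal W-\mathcal X\rangle\le f(\mathcal W)\le f(\mathcal X_\star)+\tfrac{2L}{25}d^2.$$

Add these and divide by $L$:

$$\tfrac{\mu}{2L}e^2\le2\langle\mathcal V-\mathcal D,\mathcal E^++\tfrac25\mathcal D_r\rangle+\tfrac12v^2+\tfrac2{25}d^2.$$

Now use $2\langle\mathcal V,\mathcal E^+\rangle=\|\mathcal E\|_F^2-e^2-v^2$, the bound $\frac45vd\le\frac12v^2+\frac8{25}d^2$, and Lemma 1. This yields

$$\Big(1+\frac\mu{2L}\Big)e^2\le\|\mathcal E\|_F^2-\frac25d^2+2\sqrt{\frac{r_\star}r}\,de\le\|\mathcal E\|_F^2+\frac{5r_\star}{2r}e^2.$$

Since $5r_\star/(2r)\le\mu/(4L)$, the theorem follows. ∎

**The lower bound** takes three steps. The first is an encoding of circuits in which each accepted input has one proof.

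**Lemma 2.** For every $k\ge1$ and $\varepsilon\in(0,1)$ there is a constant $\Lambda\ge1$ with the following property. Let $C$ be a Boolean circuit with at most $S\ge4$ wires. Suppose that $J$ tuples of at most $\log_2S$ wires are marked, where $1\le J\le S$, and let $o_j(w)$ be the bits carried by tuple $j$ on input $w$. In time $\operatorname{poly}(S)$ one can construct:

- a field $\mathbb F$ whose size $q=\operatorname{polylog}S$ is a power of two, and a set of *points* $U=\mathbb F^M$;
- a set of *tests* $T=[J]\times T'$, a set $\Omega$ of $\operatorname{polylog}S$ *views*, and points $u(t,\omega)\in U$;
- for each test $t$, a set $\Sigma_t$ of *labels* and an efficiently computable map $\operatorname{dec}$ on $\Sigma_t$.

A label is a string of $\operatorname{polylog}S$ bits that specifies a function $a:\Omega\to\mathbb F$. The set $\Sigma_t$ is presented by a circuit of size $\operatorname{polylog}S$ that decides membership and computes all values $a(\omega)$. The sets $\mathbb F,U,T',\Omega$ and the label length depend only on $S,k,\varepsilon$. Moreover:

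**(E1)** Each accepted input $w$ has a polynomial $P_w$ on $U$, of degree at most $\varepsilon q$, whose values at known points are the bits of $w$. It also has labels $a_t(w)\in\Sigma_t$ with $a_t(w)(\omega)=P_w(u(t,\omega))$, and $\operatorname{dec}(a_t(w))=o_j(w)$ for $t=(j,t')$.

**(E2)** Distinct labels of a test agree on at most an $\varepsilon$ fraction of the views.

**(E3)** For uniform $(t,\omega)$, the point $u(t,\omega)$ is uniform. Every $\psi:U\to\mathbb R$ satisfies

$$\mathbb E_t\big(\mathbb E_\omega\psi(u(t,\omega))-\mathbb E\psi\big)^2\le\varepsilon\,\mathbb E\psi^2.$$

**(E4)** For any lists $I_u\subseteq\mathbb F$ of size at most $k$, there is a set $W$ of at most $\Lambda$ accepted inputs such that the following holds for all but an $\varepsilon$ fraction of the tests $t$. Every label $a\notin\{a_t(w):w\in W\}$ satisfies $\Pr_\omega[a(\omega)\in I_{u(t,\omega)}]\le\varepsilon$.

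*Proof.* See Appendix B. ∎

The second step builds the slices. Let $\varphi$ be a formula with exactly one satisfying assignment $w^\star$. Put

$$\varepsilon=(800\sqrt k)^{-4},\qquad\Lambda=\Lambda(k,\varepsilon),\qquad\varepsilon'=\min\{\varepsilon/\Lambda^2,\ c_2k^{-4}\},$$

where $c_2$ is a small absolute constant fixed in Appendix E.

*Outer and inner encodings.* Apply Lemma 2 to $\varphi$ with error $\varepsilon'$ and one empty marked tuple. Denote the tests by $v$, the labels by $b\in\Sigma_v$, the views by $\omega$, and the points by $u(v,\omega)$. Let $b_v^\star$ be the label of $w^\star$.

For each $v$, apply Lemma 2 with error $\varepsilon$ to the circuit presenting $\Sigma_v$, marking the bits of $b(\omega)$ for every $\omega$. Use one size bound $S'=\operatorname{polylog}|\varphi|$ for all $v$, large enough to accommodate these tuples. We identify outer field elements with their bit strings.

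Call an inner test $t=(v,\omega,t')$ a *block*. Denote its views by $\nu$ and its points by $u'(t,\nu)$, and put $a_t^\star=a_t(b_v^\star)$. Its labels have $\operatorname{poly}(\log\log|\varphi|)$ bits, so they can be listed in polynomial time.

*Incidences and ports.* An incidence $e$ consists of a block $t$, a map $\pi_e$ on $\Sigma_t$, and a port $p(e)$. There are three types.

| Type | Incidences of $t=(v,\omega,t')$ | $\pi_e(a)$ | Port |
|---|---|---|---|
| 0 | one | constant | $t$ |
| 1 | one for each $\nu$ | $a(\nu)$ | $(v,u'(t,\nu))$ |
| 2 | one | $\operatorname{dec}(a)$ | $u(v,\omega)$ |

By (E3), a uniform incidence of a given type has a uniform block and a uniform port. For $x_t\in\mathbb R^{\Sigma_t}$, define the marginal $(\pi_ex_t)(z)=\sum_{a:\pi_e(a)=z}x_t(a)$.

Let $\mathcal A$ be the affine space of all $x=(x_t)_t$ such that each $x_t$ has sum one and all incidences at a port give the same marginal. Let $\mathcal K$ be its direction space. By (E1), the indicator vectors of the labels $a_t^\star$ form a point $x^\star\in\mathcal A$.

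*Slices.* Put $Q=4k$. We use the hash functions $g(a)=g_0+\sum_lg_la_l\bmod Q$, where $a_l$ are the bits of $a$ and the coefficients range over $\mathbb Z_Q$. Their values at two distinct labels are independent and uniform. Define six families of matrices, all linear in $x$.

- **Label slices** (one family). For each block, take $\operatorname{diag}(x_t)$.
- **Hashed slices** (one family for each type). For each incidence $e$ and each $g$, take the diagonal matrix $H_{e,g}(x_t)$ whose entry at index $(z,c)$ is $\sum_{a:\pi_e(a)=z,\,g(a)=c}x_t(a)$.
- **Port slices** (one family for each of types 1 and 2). For a port $p$ with $\Delta$ incidences, index the rows by $(e,a,l)$, where $p(e)=p$, $a$ is a label of the block $t$ of $e$, and $l\in[\Delta]$. This row has the entry $x_t(a)/\Delta$ in column $\pi_e(a)$ and zeros elsewhere.

The columns of a port slice have disjoint supports, so its squared singular values are

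$$\mathbb E_{e:\,p(e)=p}\sum_{a:\pi_e(a)=z}x_t(a)^2,\quad\text{one for each column }z.\tag{4}$$

Pairwise independence gives

$$\mathbb E_g\|H_{e,g}(x_t)\|_F^2=(1-1/Q)\|x_t\|^2+\|\pi_ex_t\|^2/Q.\tag{5}$$

Repeat the families until they have equal size and at least $200k$ members in total. Pad the matrices with zeros to a common shape, and call them $\Phi_1(x),\dots,\Phi_N(x)$. Every $\Phi_i(x^\star)$ has rank one and norm one.

For $h\in\mathcal K$, let $\tau$ be the largest, over the six families, of the rms of $\operatorname{tail}_k(\Phi_i(h))$. Write $h_t=s_t+\ell_t$, where $s_t$ keeps the $k$ entries of largest magnitude. The label slices give $\operatorname{rms}\|\ell_t\|\le\tau$.

**Lemma 3.** Over the incidences of each type, $\operatorname{rms}\|\pi_e\ell_t\|\le6\sqrt k\,\tau$.

**Lemma 4.** Every $h\in\mathcal K$ satisfies $\sum_i\|\Phi_i(h)\|_F^2\le6000k\sum_i\operatorname{tail}_k(\Phi_i(h))^2$.

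*Proofs.* See Appendices C and D. ∎

The third step shows that a weak estimate reveals the assignment.

**Lemma 5.** Suppose that real matrices $Y_i$ satisfy $\mathbb E_i\|Y_i\|_F^2\le1$ and $\mathbb E_i\langle Y_i,\Phi_i(x^\star)\rangle\ge0.45/\sqrt k$. Given these matrices up to a common positive factor, one can find $w^\star$ in randomized polynomial time.

*Proof.* See Appendix E. ∎

*Proof of Theorem 2.* First let $r_\star=1$, and put $n_3=2N+1$. Let $\Psi(x)$ be the real tensor with slice $\Phi_i(x)$ at frequencies $\pm i$ and zero at frequency $0$. Let $\mathcal B$ have slice $\operatorname{diag}(1,0,\dots,0)$ at frequency $0$ and zero elsewhere. Set $\mathcal X_\star=\Psi(x^\star)+\mathcal B$.

Let $\mathfrak M$ be the orthogonal projection onto $\Psi(\mathcal K)^\perp$. Recording its output in Fourier coordinates rescales $\mu$ and $L$ equally and gives a rational matrix. We have $y=\mathfrak M(\Psi(x)+\mathcal B)$ for every $x\in\mathcal A$. Gaussian elimination therefore produces $(\mathfrak M,y)$ in polynomial time without knowledge of $w^\star$.

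Let $\operatorname{rank}_t(\mathcal Z)\le k$ and $\mathcal H\in\Psi(\mathcal K)$. Von Neumann's trace inequality in each slice, Cauchy–Schwarz and Lemma 4 give

$$\langle\mathcal Z,\mathcal H\rangle^2\le\Big(1-\frac1{6000k}\Big)\|\mathcal Z\|_F^2\|\mathcal H\|_F^2.$$

So the projection keeps between $1/(6000k)$ and all of $\|\mathcal Z\|_F^2$. Both promises of the theorem hold.

Now suppose that $\widehat{\mathcal X}$ satisfies (3). Since $\|\mathcal X_\star\|_F=1$, normalizing $\widehat{\mathcal X}$ to unit norm gives $\langle\widehat{\mathcal X},\mathcal X_\star\rangle\ge1/(2\sqrt k)$. Frequency $0$ contributes at most $n_3^{-1/2}\le0.05/\sqrt k$. The real parts of slices $1,\dots,N$, multiplied by $\sqrt{2N/n_3}$, thus satisfy the hypotheses of Lemma 5, and we find $w^\star$.

On an arbitrary formula, run this procedure with a polynomial time limit, and accept only after verifying a satisfying assignment. Fact 3 in Appendix A then gives NP = RP.

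For general $r_\star$, replace every slice $Z$ by $I_{r_\star}\otimes Z$. Both $\|Z\|_F^2$ and the squared tail, now taken at rank $kr_\star$, are multiplied by $r_\star$. The T-RIP argument is unchanged. Projecting $\widehat{\mathcal X}$ orthogonally onto tensors with slices of this form does not increase its error, so the decoding is unchanged too. ∎

## IV. Analysis of stylized applications

### A. Low-tubal-rank tensor recovery

For least squares, Algorithm 1 has a better constant.

**Theorem 3.** Let $r>r_\star$, and let $\mathfrak M$ have T-RIP of order $2r+r_\star$ with constants $1\pm\delta$. With $\eta=1$,

$$\|\mathcal X_{j+1}-\mathcal X_\star\|_F\le\frac{\delta}{\sqrt{1-r_\star/r}}\|\mathcal X_j-\mathcal X_\star\|_F.$$

*Proof.* In the notation of Theorem 1, $\mathcal E^++\mathcal D=(\mathrm{Id}-\mathfrak M^*\mathfrak M)\mathcal E$. Every tensor in the span of $\mathcal E,\mathcal E^+,\mathcal D_r$ has tubal-rank at most $2r+r_\star$, because $\mathcal X^+$ and $\mathcal D_r$ share singular vectors. The compression of $\mathrm{Id}-\mathfrak M^*\mathfrak M$ to this span has norm at most $\delta$.

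Let $\Pi$ project onto the span, and put $\mathcal W=\mathcal E^++\mathcal D_r$. By Lemma 1,

$$\begin{aligned}\delta^2\|\mathcal E\|_F^2&\ge\|\Pi(\mathcal E^++\mathcal D)\|_F^2\ge2\langle\mathcal E^++\mathcal D,\mathcal W\rangle-\|\mathcal W\|_F^2\\&=e^2+2\langle\mathcal D,\mathcal E^+\rangle+d^2\ge(1-r_\star/r)e^2.\qquad∎\end{aligned}$$

At order $kr_\star$ with $k\ge5$, recovery is therefore tractable for $\delta^2<1-1/\lfloor(k-1)/2\rfloor$. By Theorem 2 it is NP-hard for $\delta=1-1/(3001k)$. The computational threshold of the isometry constant is $1-\Theta(1/k)$, uniformly in $n_3$.

### B. Initialization of APGD

**Corollary 2.** Under Assumption 1, if $r\ge10(L/\mu)r_\star$, then Algorithm 1 started at zero meets (2) after

$$O\big((L/\mu)\log(2\kappa r_\star n_3L/\mu)\big)$$

iterations. In the hard regime of Corollary 1, finding a point that meets (2) is NP-hard.

*Proof.* For the first claim, use Theorem 1 and $\|\mathcal X_\star\|_F\le\sqrt{r_\star}\,\kappa\,\sigma_{\min}(\mathcal X_\star)$. On the instances of Theorem 2, condition (2) gives squared relative error at most $1/5$, which implies (3). ∎

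Thus, unless NP = RP, no efficiently computable choice of initialization, damping and step size gives APGD a polynomial-time global guarantee on the whole class considered in [1].

## V. Conclusion

Over-parameterization by a factor of order $L/\mu$ is sufficient for efficient low-tubal-rank estimation, and it is necessary unless NP = RP. Across a constant-factor window, the achievable accuracy falls from linear convergence to little more than that of the zero estimate. We have not determined the sharp constant. Our reduction uses a separate rank budget in each slice, so it does not cover the matrix case $n_3=1$.

## Appendix

Section A states the external results that we use. Sections B, C, D and E prove Lemmas 2, 3, 4 and 5.

### A. Preliminaries

The agreement of two functions is the fraction of points at which they are equal. We use the Schwartz–Zippel lemma and three further facts.

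**Fact 1** ([23, Theorem 1.5]). There is an absolute constant $c_0>0$ with the following property. Let $\eta>\eta_0>(d/q)^{c_0}$ and $F:\mathbb F_q^M\to\mathbb F_q$. Assign to each line $\lambda$ a polynomial $P_\lambda$ of degree at most $d$ on that line. If $\Pr_{\lambda,\,u\in\lambda}[P_\lambda(u)=F(u)]\ge\eta$, then some polynomial of total degree at most $d$ has agreement at least $\eta-\eta_0$ with $F$.

**Fact 2** ([24]). There is an absolute constant $c_1$ such that, if $\eta>c_1\sqrt{d/q}$, one can list in randomized time $\operatorname{poly}(q^M)$ all polynomials of degree at most $d$ that have agreement at least $\eta$ with a given $F:\mathbb F_q^M\to\mathbb F_q$.

**Fact 3** ([25]). Suppose that a randomized polynomial-time algorithm rejects every unsatisfiable formula and accepts every uniquely satisfiable formula with probability at least a positive constant. Then NP = RP.

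We need the standard list form of Fact 1.

**Lemma 6.** Let $\eta\in(0,1)$ and $d\ge1$, and let $d/q$ be small enough in terms of $\eta$. Given $F$, let $\mathcal P$ consist of the polynomials of degree at most $d$ that have agreement at least $\eta/4$ with $F$. Then $|\mathcal P|\le8/\eta$. For any choice of the line polynomials, possibly random,

$$\Pr_{\lambda,\,u\in\lambda}\big[P_\lambda(u)=F(u)\notin\{P(u):P\in\mathcal P\}\big]\le\eta.$$

*Proof.* If $\mathcal P$ had $n=\lfloor8/\eta\rfloor+1$ members, inclusion–exclusion would give $1\ge n\eta/4-n^2d/q>1$.

Suppose that the probability exceeds $\eta$, and fix the best polynomial on each line. Let $U_0$ be the set where $F$ agrees with some member of $\mathcal P$. Change $F$ on $U_0$ to the function $u_1^{d+1}$. The changed function passes the test with probability greater than $\eta$.

By Fact 1, it has agreement at least $\eta/2$ with some $P$ of degree at most $d$. The set $U_0$ contributes at most $(d+1)/q\le\eta/4$ to this agreement. So $P$ agrees with $F$ on a set of density at least $\eta/4$ outside $U_0$. Then $P\in\mathcal P$, which contradicts the definition of $U_0$. ∎

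### B. Proof of Lemma 2

Notation introduced in this section is local to it.

*Equations.* We may assume that $C$ consists of NAND gates and that its acceptance wire is a gate. Take $H\subset\mathbb F$ of size $\lceil\log_2S\rceil$, and put $m=\lceil\log S/\log|H|\rceil$. Identify the wires with elements of $H^m$. To each $\xi=(x,y,z)\in H^{3m}$ attach an equation

$$\alpha(\xi)A(x)A(y)+\beta(\xi)A(z)+\gamma(\xi)=0$$

in an unknown table $A:H^m\to\mathbb F$, as follows.

- For a gate $z=\operatorname{NAND}(x,y)$, the equation is $A(x)A(y)+A(z)=1$.
- At $(x,x,x)$, it is $A(x)^2=A(x)$ for an input wire, $A(x)=1$ for the acceptance wire, and $A(x)=0$ for an unused element.
- All other equations are trivial.

The solutions correspond bijectively to the accepted inputs. Extend $\alpha,\beta,\gamma$ to polynomials of individual degree less than $|H|$.

*Polynomial identities.* Let $R_i$ be Lagrange interpolation on $H$ in the variable $\xi_i$. Fix distinct $\zeta_{-1},\zeta_0,\dots,\zeta_{3m}\in\mathbb F$, with Lagrange basis $l_i$. Put $M=3m+1$. For a polynomial $P(\zeta,\xi)$, write $G_i(\xi)=P(\zeta_i,\xi)$ and $A(x)=G_{-1}(x,0,0)$. Consider the identities

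$$\begin{gathered}P=\sum_il_i(\zeta)G_i,\qquad G_{-1}=A(x),\qquad G_{-1}=R_iG_{-1}\quad(1\le i\le m),\\G_0=\alpha A(x)A(y)+\beta A(z)+\gamma,\\G_i=R_iG_{i-1}\quad(1\le i\le3m),\qquad G_{3m}=0.\end{gathered}\tag{6}$$

All but the last determine $P$ from the values of $A$ on $H^m$. They make $G_{3m}$ the interpolant of $G_0$ on $H^{3m}$, so the last identity says that these values solve the equations. Hence (6) has exactly one solution $P_w$ for each accepted $w$, and no others. Each has degree at most $d=10m|H|$.

If $\deg P\le d$, both sides of every identity have degree at most $3d$. Therefore:

$(\ast)$ A polynomial of degree at most $d$ that is not some $P_w$ satisfies (6) at no more than a $3d/q$ fraction of the points of $\mathbb F^M$.

*Tests and labels.* A test is $t=(j,p,y_0,y_1)$ with $p,y_0,y_1\in\mathbb F^M$. Checking (6) at $p$ uses the values of $P$ at $O(m|H|)$ points determined by $p$. Append the points $(\zeta_{-1},x,0,0)$ for the wires $x$ in tuple $j$. Pad this list to a fixed length $K=O(m|H|)$, allowing repetitions.

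Fix distinct $\theta_1,\dots,\theta_K\in\mathbb F$. Let $c_{j,p}$ be the curve of degree less than $K$ that passes through the listed points at these parameters. Set

$$\Omega=\mathbb F\times\mathbb F^\times\times\mathbb F,\qquad u(t,\omega)=\Gamma_t(\theta,\sigma_0,\sigma_1)=c_{j,p}(\theta)+\sigma_0y_0+\sigma_1y_1.$$

A label is the coefficient string of a polynomial $a(\theta,\sigma_0,\sigma_1)$ with two properties:

- Its total degree is at most $dK$, and its degree in $\sigma_1$ is at most $d$.
- The values $a(\theta_i,0,0)$, used in place of the values of $P$, pass the check of (6) at $p$.

Let $\operatorname{dec}(a)$ be the tuple of its values at the parameters of the appended points.

Take $q$ to be the least power of two above $C(k,\varepsilon)dK$, for a sufficiently large constant $C(k,\varepsilon)$. Then $q=O(\log^4S)$ and $q^M=\operatorname{poly}(S)$. The coefficients of the check at $p$ can be precomputed in time $\operatorname{poly}(S)$. After that, membership and evaluation need circuits of size $\operatorname{polylog}S$. This proves the size claims.

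*Properties (E1)–(E3).* For (E1), take $a_t(w)=P_w\circ\Gamma_t$. Distinct polynomials of degree at most $dK$ have agreement at most $dK/(q-1)$ on $\Omega$, which gives (E2).

For fixed $j,p,\omega$, the point $u(t,\omega)$ is uniform because $\sigma_0\ne0$. Two views give independent points unless their pairs $(\sigma_0,\sigma_1)$ are proportional, which has probability $1/q$. Expanding the square gives (E3).

*Property (E4).* Choose functions $F_1,\dots,F_k$ with $I_u\subseteq\{F_1(u),\dots,F_k(u)\}$. Apply Lemma 6 to each with $\eta=\varepsilon^2/(2k)$, and let $\mathcal P$ be the union of the resulting sets. Put $\Lambda=8k/\eta$ and $W=\{w:P_w\in\mathcal P\}$.

Suppose that more than an $\varepsilon$ fraction of the tests have a label that violates (E4). Choose one such label $a_t$ for each of them. For some $i$, the event

$$\{a_t\text{ is defined and }a_t(\omega)=F_i(u(t,\omega))\}$$

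has probability greater than $\varepsilon^2/k=2\eta$.

Conditional on $y_1\ne0$, the line $\Gamma_t(\theta,\sigma_0,\cdot)$ is uniform, and $\sigma_1$ selects an independent uniform point on it. Assign to this line the polynomial $a_t(\theta,\sigma_0,\cdot)$, or zero if $a_t$ is undefined. By Lemma 6, outside a set of probability $\eta+q^{-M}$, the event implies $a_t(\omega)=P(\Gamma_t(\omega))$ for some $P\in\mathcal P$.

Fix $P$. The tests with $a_t\ne P\circ\Gamma_t$ contribute probability at most $dK/(q-1)$. If $a_t=P\circ\Gamma_t$, then $P$ satisfies (6) at $p$. In that case $P$ is not any $P_w$, by the choice of $a_t$, so by $(\ast)$ these tests contribute at most $3d/q$. The event therefore has probability at most

$$\eta+q^{-M}+\Lambda\frac{dK+3d}{q-1}<2\eta,$$

a contradiction. ∎

### C. Proof of Lemma 3

Fix $e$ and put $B=\mathbb E_gH_{e,g}(\ell_t)$. Its diagonal consists of the numbers $(\pi_e\ell_t)(z)/Q$, each repeated $Q=4k$ times. Deleting $2k$ entries removes at most half of its squared norm, so

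$$\operatorname{tail}_{2k}(B)^2\ge\|\pi_e\ell_t\|^2/(8k).$$

Put $Z_g=H_{e,g}(\ell_t)-B$. By (5), $\mathbb E_g\|Z_g\|_F^2\le\|\ell_t\|^2$. We have $B=H_{e,g}(h_t)-H_{e,g}(s_t)-Z_g$, and $H_{e,g}(s_t)$ has rank at most $k$. Hence

$$\operatorname{tail}_{2k}(B)\le\operatorname{tail}_k(H_{e,g}(h_t))+\|Z_g\|_F.$$

Taking the rms over $e$ and $g$ gives $\operatorname{rms}\|\pi_e\ell_t\|\le2\sqrt{8k}\,\tau\le6\sqrt k\,\tau$. ∎

### D. Proof of Lemma 4

Write $\|h\|=\operatorname{rms}\|h_t\|$. Let $m_p$ be the common marginal of $h$ at port $p$. It is zero for ports of type 0.

Let $d_{i,t}$ be the average of $\|\pi_es_t-m_{p(e)}\|=\|\pi_e\ell_t\|$ over the type-$i$ incidences of $t$. A vector $s$ with at most $k$ nonzero entries satisfies $\|\pi_es\|\le\sqrt k\|s\|$. Lemma 3 thus gives, for each type,

$$\operatorname{rms}(d_{i,t})\le6\sqrt k\,\tau,\qquad\operatorname{rms}\|m_p\|\le R:=\sqrt k(\|h\|+6\tau).\tag{7}$$

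*Step 1: lists.* For a port of type 1 or 2, let $I_p$ index the $k$ columns of largest norm in its port slice. For $i=1,2$, let $\rho_{i,t}^2$ be the average, over the type-$i$ incidences of $t$, of

$$\sum_{a:\ \pi_e(a)\notin I_{p(e)}}h_t(a)^2.$$

By (4), $\operatorname{rms}(\rho_{i,t})\le\tau$. Put $\rho_t=(2\rho_{1,t}^2+\rho_{2,t}^2)^{1/2}$, so that $\operatorname{rms}(\rho_t)\le\sqrt3\,\tau$.

Apply the outer (E4) to the type-2 lists, discarding entries that do not encode field elements. Call $v$ *sound* if every $b\in\Sigma_v\setminus\{b_v^\star\}$ satisfies $\Pr_\omega[b(\omega)\in I_{u(v,\omega)}]\le\varepsilon'$. Since $w^\star$ is the only accepted input, at most an $\varepsilon'$ fraction of the $v$ are unsound.

For every $v$, the inner (E4) applied to the type-1 lists gives $W_v\subseteq\Sigma_v$ with $|W_v|\le\Lambda$. Put $A_t=\{a_t(b):b\in W_v\}$. Call $t=(v,\omega,t')$ *exceptional* if one of the following holds:

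1. The conclusion of the inner (E4) fails at $t$.
2. Two distinct members of $W_v$ agree at $\omega$.
3. The test $v$ is sound, and some $b\in W_v\setminus\{b_v^\star\}$ has $b(\omega)\in I_{u(v,\omega)}$.

For each fixed $v$, the fraction of exceptional blocks is at most $\varepsilon+\Lambda^2\varepsilon'+\Lambda\varepsilon'\le3\varepsilon$. The middle term uses the outer (E2).

At a nonexceptional block, each label outside $A_t$ misses the type-1 lists on at least half of the views. Therefore

$$\sum_{a\notin A_t}h_t(a)^2\le2\rho_{1,t}^2.\tag{8}$$

*Step 2: nonexceptional blocks with $v$ sound.* Every label in $A_t\setminus\{a_t^\star\}$ decodes to a value outside the type-2 list. Together with (8), this shows that the part of $h_t$ away from $a_t^\star$ has norm at most $\rho_t$.

Since $|\sum_as_t(a)|=d_{0,t}$ and $s_t$ has at most $k$ nonzero entries, $|s_t(a_t^\star)|\le d_{0,t}+\sqrt k\rho_t$. Hence

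$$\|s_t\|\le d_{0,t}+2\sqrt k\,\rho_t.\tag{9}$$

*Step 3: a bound for every block.* By (E2), all but a $k^2\varepsilon\le1/2$ fraction of the views separate the labels in the support of $s_t$. So

$$\tfrac12\|s_t\|\le\mathbb E_\nu\|\pi_es_t\|\le\mathbb E_\nu\|m_{(v,u'(t,\nu))}\|+d_{1,t}.$$

Define

$$\alpha_v=\mathbb E_{u'}\|m_{(v,u')}\|,\qquad\xi_t=\big|\mathbb E_\nu\|m_{(v,u'(t,\nu))}\|-\alpha_v\big|+d_{1,t}.$$

By (7) and the inner (E3),

$$\|s_t\|\le2\alpha_v+2\xi_t,\qquad\operatorname{rms}(\alpha_v)\le R,\qquad\operatorname{rms}(\xi_t)\le\sqrt\varepsilon R+6\sqrt k\,\tau.\tag{10}$$

The bound on the fraction of exceptional blocks holds for each $v$ separately. It follows that

$$\operatorname{rms}(\alpha_v\mathbf 1_{\rm exceptional})\le\sqrt{3\varepsilon}\,R.\tag{11}$$

*Step 4: nonexceptional blocks with $v$ unsound.* Here $\operatorname{dec}$ is injective on $A_t$. By (8), the type-2 marginal of $s_t$ has norm at least $\|s_t\|-(1+\sqrt k)\rho_t$. Hence

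$$\|s_t\|\le\|m_{u(v,\omega)}\|+d_{2,t}+2\sqrt k\,\rho_t.\tag{12}$$

Put $\chi_t=\mathbf 1_{\rm unsound}\min\{2\alpha_v,\|m_{u(v,\omega)}\|\}$. The outer (E3) gives

$$\operatorname{rms}\big(\mathbf 1_{\rm unsound}\mathbb E_\omega\|m_{u(v,\omega)}\|\big)\le\sqrt{\varepsilon'}\,\mathbb E_u\|m_u\|+\sqrt{\varepsilon'}R\le2\sqrt\varepsilon R.$$

The square of a minimum of two nonnegative numbers is at most their product. By Cauchy–Schwarz,

$$\mathbb E\chi_t^2\le2\,\mathbb E_v\big[\alpha_v\mathbf 1_{\rm unsound}\mathbb E_\omega\|m_{u(v,\omega)}\|\big]\le4\sqrt\varepsilon R^2.\tag{13}$$

*Step 5: summation.* By (9), (10) and (12), every block satisfies

$$\|s_t\|\le2\alpha_v\mathbf 1_{\rm exceptional}+\chi_t+2\xi_t+d_{0,t}+d_{2,t}+2\sqrt k\,\rho_t.$$

Take the rms and add $\operatorname{rms}\|\ell_t\|\le\tau$. Using (7), (10), (11) and (13), we obtain

$$\|h\|\le8\varepsilon^{1/4}R+28.5\sqrt k\,\tau=\frac{\|h\|+6\tau}{100}+28.5\sqrt k\,\tau.$$

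Thus $\|h\|\le29\sqrt k\,\tau$ and $R\le35k\tau$.

The label family and both port families have mean squared norm $\|h\|^2$. By (5), each hashed family has mean squared norm at most $\|h\|^2$, plus $R^2/(4k)$ for types 1 and 2. The six means add up to at most

$$6\|h\|^2+\frac{R^2}{2k}\le(5046+613)k\tau^2\le6000k\tau^2.$$

The six mean squared tails add up to at least $\tau^2$, and the families have equal size. ∎

### E. Proof of Lemma 5

Define $z=(z_t)$ by requiring $\mathbb E_t\langle z_t,x_t\rangle=\mathbb E_i\langle Y_i,\Phi_i(x)\rangle$ for all $x\in\bigoplus_t\mathbb R^{\Sigma_t}$. In each block select the $32k$ labels with largest $|z_t(a)|$, or all labels if there are fewer. The selection is unchanged by a positive rescaling of $Y$. Let $z'_t$ be the restriction of $z_t$ to the selected labels.

By (5), each hashed family has mean squared norm at most $9\,\mathbb E_t\|z'_t\|^2$ at $z'$. Hence $\mathbb E_i\|\Phi_i(z')\|_F^2\le5\,\mathbb E_t\|z'_t\|^2$. Taking $x=z'$ in the definition of $z$ and applying Cauchy–Schwarz gives $\operatorname{rms}\|z'_t\|\le\sqrt5$.

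Let $\beta$ be the fraction of blocks in which $a_t^\star$ is selected. In the other blocks, $|z_t(a_t^\star)|\le\|z'_t\|/\sqrt{32k}$. Therefore

$$\frac{0.45}{\sqrt k}\le\mathbb E_tz_t(a_t^\star)\le\sqrt{5\beta}+\sqrt{\frac5{32k}}\le\sqrt{5\beta}+\frac{0.4}{\sqrt k},$$

so $\beta\ge1/(2000k)$.

For each outer point $u$, choose a uniform block with type-2 port $u$, and then a uniform selected label $a$. Set $F(u)=\operatorname{dec}(a)$, or $F(u)=0$ if this does not encode a field element. The expected agreement of $F$ with $P_{w^\star}$ is at least $\beta/(32k)\ge2\eta$, where $\eta=1/(128000k^2)$. With probability at least $\eta$, the agreement is thus at least $\eta$.

Choose $c_2$ so small that $c_1\sqrt{c_2}<1/128000$. Then $\eta>c_1\sqrt{\varepsilon'}$, and Fact 2 produces a list containing $P_{w^\star}$. Read an assignment from each listed polynomial and test it on $\varphi$. Repeating the procedure $O(k^2)$ times finds $w^\star$ with probability at least $2/3$. ∎
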